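# A Short Proof of Privacy Amplification via Random Client Participation and Data Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, a record affects a training round only if its client participates and then samples it. Li, Wang, Tian, Wang and Su state that these two sampling stages jointly amplify the privacy of their MS-PAFL framework. We show that the statement is false for unrestricted participation probabilities, so it cannot be proved as written. We then give a short proof of a stronger bound, valid whenever each of the $N$ clients participates with probability at least $\frac{1}{2\sqrt N}+\frac1{2N}$. This threshold cannot be lowered to $\frac1{2\sqrt N}$. The proof uses the Gaussian mechanism, a one-line lemma and one double count. We also show that, if the unjustified step of the original argument is granted as a hypothesis, the original bound follows in a few lines for all participation probabilities.

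## I. Introduction

Federated learning (FL) trains a model on data that stay with $N$ clients, which send only model updates to a parameter server (PS). Updates can still reveal individual records, so they are perturbed to ensure differential privacy (DP). Since noise costs accuracy, one would like the randomness already present in the protocol to count toward the privacy guarantee.

Li et al. [1] pursue this for model-splitting privacy-amplified federated learning (MS-PAFL). Client $i$ checks in independently with probability $p_i$, subsamples its data with ratio $q_i$, and applies a mechanism with $(\epsilon_\ell,\delta_\ell)$ local DP (LDP). Their main result [1, Theorem 2] states that the aggregated model of one round satisfies central DP (CDP) with

$$
\epsilon_c=\max_i\ln\Big[1+\frac{p_i}{1-\delta'}\big(e^{2q_i\epsilon_\ell}-1\big)\Big],\qquad
\delta_c=\max_i\Big\{\delta'+\frac{p_iq_i\delta_\ell}{1-\delta'}\Big\}. \tag{1}
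$$

Here $\delta'=\mathbb P(|K-\mu|\ge\beta N)\le 2e^{-2\beta^2N}$, where $K$ is the number of participants, $\mu=\sum_ip_i$ and $\beta>0$. The range $\epsilon_\ell\le1$ is inherited from [1, Theorem 1].

**For arbitrary $p_i$ this statement is false**, as Section V shows. The gap is at [1, (B.4)], where a guarantee for changing one record is applied to the removal of an entire client. We therefore prove (1) under a nearly optimal condition on $\min_i p_i$. Separately, we prove it for all $p_i$ with that step taken as a hypothesis.

### A. Related works

*1) Privacy Amplification via Sampling:* Amplification by sampling is analyzed in [2], [3], and through couplings in [4]. Steinke [5, Theorem 29] gives a general version in which a sampled element is removed or exchanged for an unsampled one. Our Lemma 2 and Theorem 2 are forms of this standard argument, and we claim no new idea for them.

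*2) Random Client Participation:* Random check-ins were introduced in [6]. The proof in [1] adapts that of Seif, Chang and Tandon [7], who also use the fact that summing $k$ Gaussian messages divides the privacy parameter by $\sqrt k$. Girgis, Data and Diggavi [8] control the random number of participants by concentration. Closest to our argument, Liew, Hasegawa and Takahashi [9] condition on each value of the count and treat the participants as a sample without replacement. They obtain Rényi bounds for a common check-in rate. We borrow the $\sqrt k$ gain and the comparison of participant sets of equal size from these works. Hasırcıoğlu and Gündüz [10] treat both sampling stages when the PS adds the noise, and their bound is evaluated numerically.

*3) Limits of Amplification:* Bun et al. [11] observed that sampling whole clusters may give almost no amplification. Feldman, McMillan and Talwar [12] study the loss caused by an observable count and repair it with dummy messages. Our counterexamples are instances of these phenomena within MS-PAFL.

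### B. Contributions

- **Short proof:** Theorem 1 improves both parameters of (1) and removes $\delta'$. It allows unequal $p_i$ and $q_i$, both subsampling schemes, and a visible count. Its only imported result is the Gaussian mechanism. It needs no concentration inequality, subsampling theorem or Rényi accounting.
- **The original argument, shortened:** Theorem 2 derives (1) for all $p_i$ from the step used in [1]. It replaces Appendices A and B of that paper, the only earlier argument for (1) that we know.
- **Range of validity:** Theorem 3 disproves the unrestricted statement and shows that the threshold in Theorem 1 is optimal to within $1/(2N)$. To our knowledge, this threshold and the double count behind it are new.

**Synopsis:** Section II gives the preliminaries, and Section III describes one round of MS-PAFL. Section IV states the results, Section V gives a numerical counterexample, and Section VI concludes. The remaining proofs are in the appendices.

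## II. Preliminaries

### A. Preliminaries of DP

Two datasets are *neighbors* if one is obtained from the other by replacing one record.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighbors $\mathcal D,\mathcal D'$ and all measurable $\mathcal O$,

$$
\mathbb P[\mathcal M(\mathcal D)\in\mathcal O]\le e^{\epsilon}\,\mathbb P[\mathcal M(\mathcal D')\in\mathcal O]+\delta .
$$

As in [1], this is called LDP for the mechanism of one client and CDP for the aggregate.

**Lemma 1** (Gaussian mechanism [13, Theorem 3.22]). *Let $0<\epsilon\le1$, $0<\delta<1$, and $\boldsymbol\xi\sim\mathcal N\big(\mathbf 0,\,2s^2\ln(1.25/\delta)\,\epsilon^{-2}\,\mathbf I\big)$. If $\|\boldsymbol v-\boldsymbol v'\|\le s$, then for all measurable $\mathcal O$,*

$$
\mathbb P[\boldsymbol v+\boldsymbol\xi\in\mathcal O]\le e^\epsilon\,\mathbb P[\boldsymbol v'+\boldsymbol\xi\in\mathcal O]+\delta .
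$$

The statement in [13] has strict inequalities for $\epsilon$ and the variance. The boundary cases follow by continuity.

### B. Privacy Amplification via Sampling

**Lemma 2.** *Let $h$ be a measurable function into $[0,1]$ with $h(v)\le e^{\epsilon}h(v')+\delta$ for all $v,v'$, where $\epsilon,\delta\ge0$. If $\mathbb P(V\ne V')\le q$, then*

$$
\mathbb E\,h(V)-\mathbb E\,h(V')\le q\big((e^\epsilon-1)\inf h+\delta\big).
$$

*Proof:* Every value of $h$ lies between $\inf h$ and $e^\epsilon\inf h+\delta$. ∎

## III. One Round of MS-PAFL

Throughout, $N\ge2$, $0<\epsilon_\ell\le1$ and $0<\delta_\ell<1$. The guarantee concerns a single round, so we drop the round index and hold the starting models fixed. The round has three stages, with independent randomness across stages and clients.

*1) Random Client Check-in:* Client $i\in[N]$ joins the participant set $\mathcal X$ with probability $p_i$. Put $K=|\mathcal X|$.

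*2) Local Update and Upload:* A participant draws $Qb$ records uniformly, without replacement (WOR) or with replacement (WR). A given record is drawn with probability

$$
q_i=\frac{Qb}{|\mathcal D_i|}\quad\text{(WOR)},\qquad q_i=1-\Big(1-\frac1{|\mathcal D_i|}\Big)^{Qb}\quad\text{(WR)}.
$$

The client runs $Q$ gradient steps on mini-batches of size $b$. It clips the public part of its model to a vector $\boldsymbol v_i\in\mathbb R^{d_p}$ with $\|\boldsymbol v_i\|\le C$, and uploads $\boldsymbol v_i+\boldsymbol\xi_i$, where

$$
\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\qquad \sigma^2=\frac{2(2C)^2\ln(1.25/\delta_\ell)}{\epsilon_\ell^2}. \tag{2}
$$

This is the calibration of [1] at the sensitivity $2C$ that clipping provides, as in [1, Appendix C].

*3) Aggregation at the PS:* The new public model $\overline{\boldsymbol w}$ is the average of the uploads, or the old public model if $K=0$. The PS sees $Y=(\overline{\boldsymbol w},K)$. Any guarantee for $Y$ also holds for $\overline{\boldsymbol w}$.

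## IV. Privacy Analysis

### A. Single-Round Privacy Guarantee

For integers $k\ge1$, put

$$
c_k=\frac{\sqrt k+1}{2k}\le 1 .
$$

**Theorem 1.** *Suppose that $p_i\ge c_N$ for all $i$. Then the release $Y$ of Section III is $(\epsilon_c,\delta_c)$-CDP with*

$$
\epsilon_c=\max_i\ln\big(1+2p_iq_i\epsilon_\ell\big),\qquad \delta_c=\max_i p_iq_i\delta_\ell . \tag{3}
$$

*In particular, (1) holds for every $\beta>0$.*

*Proof:* Appendix A proves (3). The last assertion follows from $2q_i\epsilon_\ell\le e^{2q_i\epsilon_\ell}-1$ and $\delta'\ge0$. ∎

**Corollary 1** (Uniform sampling). *If $p_i=p\ge c_N$ and $q_i=q$ for all $i$, then $Y$ is $(2pq\epsilon_\ell,\;pq\delta_\ell)$-CDP.*

**Remark 1** (Size of the threshold). For $N=100$ the condition is $p_i\ge0.055$. It covers the values $0.1$, $0.5$ and $1$ used in [1] to illustrate the bound.

**Remark 2** (Impact of model splitting). The proof uses only that $\boldsymbol v_i$ is clipped, and that replacing a record changes it with probability at most $q_i$. A private submodel trained in earlier rounds may already depend on that record. In that case the same proof gives (3) with $q_i$ replaced by $1$. We make no claim about the multi-round bounds of [1].

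### B. Arbitrary Participation Probabilities

Given a dataset and an event $\mathcal O$, let $f(\mathcal S)$ be the probability that $\overline{\boldsymbol w}\in\mathcal O$ when the participant set is $\mathcal S$. Write $\mathcal T+i$ for $\mathcal T\cup\{i\}$. The step [1, (B.4)] asserts that

$$
f(\mathcal T+i)\le e^{2q_i\epsilon_\ell}f(\mathcal T)+q_i\delta_\ell
\qquad\text{whenever } i\notin\mathcal T \text{ and } \big||\mathcal T|+1-\mu\big|<\beta N. \tag{4}
$$

**Theorem 2.** *Let the $p_i$ be arbitrary, and let each client apply any $(\epsilon_\ell,\delta_\ell)$-LDP mechanism to its sample. Under WR, where a record may be drawn repeatedly, require this guarantee for any two samples, as (2) provides. If (4) holds for all datasets and events, then $\overline{\boldsymbol w}$ is $(\epsilon_c,\delta_c)$-CDP with*

$$
\epsilon_c=\max_i\ln\big[1+p_i(e^{2q_i\epsilon_\ell}-1)\big],\qquad \delta_c=\delta'+\max_ip_iq_i\delta_\ell .
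$$

*In particular, (1) holds.*

*Proof:* See Appendix B. ∎

**Remark 3** (Status of the hypothesis). Condition (4) does not follow from LDP, and MS-PAFL can violate it. For this reason, the proof of Theorem 1 exchanges client $i$ for another client instead of removing it.

### C. Necessity of a Condition on Participation

**Theorem 3.** *For the model $\overline{\boldsymbol w}$ of Section III, the guarantee (1) fails:*

*(a) in an instance with $d_p=1$ and uniform $p_i$ and $q_i$;*

*(b) for every $N\ge2$, $\epsilon_\ell\in(0,1]$, $\beta\ge1/N$ and $0<p\le\frac1{2\sqrt N}$, in some instance with $\min_ip_i=p$.*

*Proof:* See Section V for (a) and Appendix C for (b). ∎

## V. A Numerical Counterexample

### A. Setup

Take $d_p=Q=b=1$, step size $1$, starting model $0$, and the loss $\frac12(w-x)^2$ on the public coordinate. Records lie in $\{-C,C\}$, so $\boldsymbol v_i$ is the record drawn by client $i$. Both subsampling schemes give $q_i=1/|\mathcal D_i|$.

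In $\mathcal D'$ all records equal $-C$. In $\mathcal D$ one record of client 1 is changed to $C$.

### B. Failure under Uniform Sampling

Let $N=200$, $\beta=\frac14$, $p=10^{-4}$, $q=0.1$, $\epsilon_\ell=1$ and $\delta_\ell=10^{-4}$. Then $\delta'\le2e^{-25}$ and $0.115<C/\sigma<0.116$. Let $P$ and $P'$ be the probabilities of $\{\overline{\boldsymbol w}>0\}$ under $\mathcal D$ and $\mathcal D'$.

An empty round outputs $0$, so $P'\le\frac12\mathbb P(K\ge1)\le \frac12Np=0.01$. Thus (1) would give

$$
P-P'\le(e^{\epsilon_c}-1)P'+\delta_c<2.3\times10^{-7}.
$$

This is so whether $\delta'$ denotes the exact probability or its Hoeffding bound.

With shared randomness, the output under $\mathcal D$ is never smaller than under $\mathcal D'$. Counting only the rounds in which client 1 participates alone and draws the changed record, we get

$$
P-P'\ge pq(1-p)^{199}\,\mathbb P(|\boldsymbol\xi_1|<C)>10^{-5}\cdot0.98\cdot0.09>8.8\times10^{-7}.
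$$

This contradiction proves Theorem 3(a). Condition (4) also fails here, since $f(\emptyset)=0$ and $f(\{1\})>0.45$.

Reading the claim as a comparison with an absent client, as in [1, (A.1)], does not rescue it. The event has probability $A>0.98\cdot0.45$ when client 1 participates, and $R\le0.01$ when it abstains. Hence $P-R=p(A-R)>4\times10^{-5}$, while the claim again allows less than $2.3\times10^{-7}$.

## VI. Conclusions

The single-round bound of [1] is false without a further assumption. It holds in a stronger form once every check-in probability is at least $\frac1{2\sqrt N}+\frac1{2N}$, and this threshold is optimal to within its second term. The proof bounds the effect of one record by a weighted sum, and then shows by double counting that this sum is at most the probability of the observed event.

## Appendix A: Proof of Theorem 1

Let $\mathcal D,\mathcal D'$ differ in one record of client $i$, and let $P,P'$ be the corresponding probabilities that $Y\in\mathcal O$. It suffices to show that

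$$
P-P'\le p_iq_i(2\epsilon_\ell P'+\delta_\ell).
$$

Below, $\mathcal T$ ranges over the subsets of $[N]\setminus\{i\}$. Put $k=|\mathcal T|+1$ and $\nu(\mathcal T)=\mathbb P(\mathcal X\setminus\{i\}=\mathcal T)$.

For $\|\boldsymbol v\|\le C$, let $h_{\mathcal T}(\boldsymbol v)$ be the probability that $Y\in\mathcal O$ when the participants are $\mathcal T$ and one further client whose clipped vector is $\boldsymbol v$. This function is the same under $\mathcal D$ and $\mathcal D'$, and **it does not depend on who the further client is**. Put $m(\mathcal T)=\inf h_{\mathcal T}$.

**Step 1: An upper bound on $P-P'$.** The sum of $k$ uploads carries noise of variance $k\sigma^2$. By (2) and Lemma 1,

$$
h_{\mathcal T}(\boldsymbol v)\le e^{\epsilon_\ell/\sqrt k}\,h_{\mathcal T}(\boldsymbol v')+\delta_\ell .
$$

Also $e^{\epsilon_\ell/\sqrt k}-1\le2\epsilon_\ell c_k$, because $e^x-1\le x+x^2$ on $[0,1]$.

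Use the same sample indices under both datasets. The two clipped vectors of client $i$ then differ with probability at most $q_i$. Rounds without client $i$ contribute nothing to $P-P'$, so Lemma 2 gives

$$
P-P'\le p_iq_i\Big(2\epsilon_\ell\sum_{\mathcal T}\nu(\mathcal T)\,c_k\,m(\mathcal T)+\delta_\ell\Big). \tag{A.1}
$$

**Step 2: The sum in (A.1) is at most $P'$.** Put $\pi(\mathcal S)=\mathbb P(\mathcal X=\mathcal S)$. Under $\mathcal D'$ with participant set $\mathcal S$, the probability that $Y\in\mathcal O$ is at least $m(\mathcal S\setminus\{i\})$ if $i\in\mathcal S$. If $i\notin\mathcal S$ and $\mathcal S\neq\emptyset$, it is at least $m(\mathcal S\setminus\{j\})$ for every $j\in\mathcal S$, and hence at least the average of these numbers. Collecting terms,

$$
P'\ge\sum_{\mathcal T}m(\mathcal T)\Big[\pi(\mathcal T+i)+\frac1k\sum_{j\notin\mathcal T+i}\pi(\mathcal T+j)\Big]. \tag{A.2}
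$$

Write $p_i=1-\lambda+\lambda c_N$, where $\lambda=\frac{1-p_i}{1-c_N}\in[0,1]$. By independence,

$$
\pi(\mathcal T+i)=p_i\,\nu(\mathcal T),\qquad (1-p_j)\,\pi(\mathcal T+j)=(1-p_i)\,p_j\,\nu(\mathcal T).
$$

Since $p_j\ge c_N$, the second identity gives $\pi(\mathcal T+j)\ge\lambda c_N\,\nu(\mathcal T)$. There are $N-k$ choices of $j$, so the bracket in (A.2) is at least

$$
\nu(\mathcal T)\Big[1-\lambda+\lambda\frac{Nc_N}{k}\Big]\ge\nu(\mathcal T)\,c_k .
$$

The last inequality holds because $1\ge c_k$ and $Nc_N\ge kc_k$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal D,\mathcal D'$ differ in one record of client $i$, and condition on the set $\mathcal T$ of other participants. Let $A$ and $A'$ be the values of $f(\mathcal T+i)$ under the two datasets, and let $R$ be the common value of $f(\mathcal T)$.

**Data subsampling.** We first show that

$$
A\le A'+q_i\big((e^{\epsilon_\ell}-1)A'+\delta_\ell\big)\le e^{2q_i\epsilon_\ell}A'+q_i\delta_\ell. \tag{B.1}
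$$

The second inequality uses $e^{\epsilon_\ell}-1\le2\epsilon_\ell$. Under WR, the first is Lemma 2, with $h$ the probability of $\mathcal O$ as a function of the sample of client $i$.

Under WOR, mark the sample position holding the changed record, or a uniformly random position if that record is not drawn. By symmetry, the marked position and the indices in the other positions are jointly independent of whether the record is drawn. Condition on them, apply Lemma 2 to the record in the marked position, and average.

**Client sampling.** Given $\mathcal T$, the two probabilities of $\mathcal O$ are

$$
P_{\mathcal T}=p_iA+(1-p_i)R,\qquad P'_{\mathcal T}=p_iA'+(1-p_i)R.
$$

Put $m=\min\{A',R\}$, so that $m\le P'_{\mathcal T}$. If (4) applies to $\mathcal T$, then (4) and (B.1) give $A\le e^{2q_i\epsilon_\ell}m+q_i\delta_\ell$. Hence

$$
P_{\mathcal T}-P'_{\mathcal T}\le p_i(A-m)\le p_i(e^{2q_i\epsilon_\ell}-1)P'_{\mathcal T}+p_iq_i\delta_\ell. \tag{B.2}
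$$

Average over $\mathcal T$. The sets not covered by (4) contribute at most $\mathbb P(i\in\mathcal X,\ |K-\mu|\ge\beta N)\le\delta'$. ∎

The absent-client form [1, (A.1)] follows from (B.2) with $R$ in place of $A'$, and it does not need (B.1).

## Appendix C: Proof of Theorem 3(b)

Use the setup of Section V-A with $p_1=p$ and $p_j=1$ for $j\ge2$. Then $|K-\mu|<1\le\beta N$ always, so $\delta'=0$.

Put $a=\epsilon_\ell/\sqrt N$ and $r=p(e^{2q\epsilon_\ell}-1)/q$. As $q\to0$, we have $r\to2p\epsilon_\ell\le a<e^a-1$. We can therefore fix $q=q_1=1/|\mathcal D_1|$ and $\tau\in(0,1)$ with $1+r<e^{\tau a}$.

Give the other clients enough records that $q_j\le pq$. By convexity of the exponential, client 1 attains both maxima in (1). Thus $e^{\epsilon_c}-1=qr$ and $\delta_c=pq\delta_\ell$.

Let $u=\sqrt{2\ln(1.25/\delta_\ell)}$ and $Z=\sqrt N(\overline{\boldsymbol w}+C)/\sigma$. Given $K=N$, the variable $Z$ is $\mathcal N(a/u,1)$ if the record $C$ is drawn, and $\mathcal N(0,1)$ otherwise. Take

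$$
\mathcal O=\{K=N,\ Z>\tau u\},\qquad G=\mathbb P\big(\mathcal N(0,1)>\tau u\big).
$$

On $(\tau u,\infty)$, the ratio of the two normal densities is at least $L=e^{\tau a-a^2/(2u^2)}$. Therefore $P'=pG$ and $P-P'\ge pq(L-1)G$, which gives

$$
P-e^{\epsilon_c}P'-\delta_c\ge pq\big[(L-1-r)G-\delta_\ell\big]. \tag{C.1}
$$

Let $\delta_\ell\to0$, so that $u\to\infty$. Then $L-1-r$ tends to a positive limit. Moreover $G/\delta_\ell\to\infty$, since $G\ge(2\pi)^{-1/2}e^{-(\tau u+1)^2/2}$ and $\delta_\ell=1.25e^{-u^2/2}$. So (C.1) is positive for small $\delta_\ell$, and (1) fails for $Y$.

Finally, append public coordinates that start at zero and do not enter the loss. In $\overline{\boldsymbol w}$, given $K$, they are independent $\mathcal N(0,\sigma^2/K)$ variables. Their empirical variance identifies $K\in\{N-1,N\}$ with probability tending to one as $d_p\to\infty$. Replacing $K$ by this estimate in $\mathcal O$ preserves the strict violation for large $d_p$. Hence (1) fails for $\overline{\boldsymbol w}$ alone. ∎
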